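# The Price of Uniform Splits: Approximating a Stochastic RNA Grammar by Length-Dependent Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract:** Length-dependent stochastic context-free grammars (LSCFGs) were introduced by Weinberg and Nebel as an extension of stochastic context-free grammars. They distribute the length of a subword uniformly among the symbols of a rule. We show that, as a result, no LSCFG reproduces the simplest RNA grammar those authors consider. We regard this grammar as a source of sequences annotated with their secondary structures, and assume that its transition probabilities are positive and that paired bases are not independent. For every LSCFG, the overlap of the two distributions on words of length $n$ is exponentially small in $n$. We also nearly determine the cost of approximation. With a bounded number of intermediate symbols per rule, a relative entropy of $\varepsilon$ per base requires size $\Omega(\log\frac1\varepsilon)$. Size $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^3)$ suffices if lengths are not grouped into intervals.

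**Keywords:** stochastic context-free grammar; length-dependency; RNA secondary structure; lower bound; relative entropy

## 1. Introduction

An RNA molecule is described by its sequence of bases together with a secondary structure, a nested set of pairs of these bases. A stochastic context-free grammar (SCFG) gives a joint distribution on sequences and structures. To account for folding during transcription, Weinberg and Nebel [1] let the probability of a rule depend on the length of the subword it generates. They showed that training and parsing carry over at essentially no extra cost.

Their model must also specify how a length is divided among the symbols of a right-hand side. To avoid storing large tables, they make this division uniform. An ordinary SCFG divides lengths very differently, so it is not obviously a special case of the new model. One might hope to recover it by changing the underlying grammar. An LSCFG has infinitely many parameters, may be ambiguous, and may confine each symbol to an arbitrary set of lengths.

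In this paper we show that this is impossible, already for the grammar G1 of [1,2], with positive transition probabilities and paired bases that are not independent. Words record both the sequence and the structure. Suppose an LSCFG has size $s$, and $b$ pairs of intermediate symbols occur together in its right-hand sides. Then its overlap with G1 on words of length $n$ is at most
$$\exp(-n/K)\qquad\text{for all } n\ge K=(2^bs)^{O(1)}.$$
The exponential dependence on $b$ is close to optimal: we construct LSCFGs of size $(\log\frac1\varepsilon)^{1+o(1)}$, with ungrouped lengths, whose relative entropy per base is at most $\varepsilon$.

Several other ways of weighting grammars are known to be equally expressive ([3,4]). Weinberg's thesis [5] studies the classes of languages generated by length-dependent grammars. The closest quantitative results we know compare two fixed distributions on trees, those with uniform splits and those that are uniform over all trees (e.g., [6]; see [7] for the general framework). Here only words are observed, and the competing grammar is arbitrary. Its parse trees need not resemble the secondary structure, and part of the proof consists in forcing them to.

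Some of our tools have other origins. Decomposing a model into product functions is standard in lower bounds for probabilistic circuits (e.g., [8]). The correlation carried across a cut by unmatched coloured brackets is central to [9]. Our construction uses Toom's multiplication algorithm [10], arranged in blocks of doubling size as in on-line multiplication [11].

Section 2 gives the definitions. The lower bound is proved in Section 3 and the construction is given in Section 4. Section 5 draws the consequences for the model.

## 2. Formal Definitions

The *interval* of a node of a parse tree is the set of positions of the terminals below it. Its *length* is the number of these positions. The following restates Definition 3 of [1].

**Definition 1.** An LSCFG consists of a context-free grammar $(I,T,R,S)$, a distribution $P_\ell$ on word lengths, and a map $P:R\times\mathbb N\to[0,1]$ with $\sum_{A\to\alpha\in R}P(A\to\alpha,l)\in\{0,1\}$ for all $A$ and $l$.

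For $B\in I$, let $\Lambda(B)$ be the set of lengths of parse trees with root $B$ in which every rule application has $P>0$. For a terminal $x$, let $\Lambda(x)=\{1\}$. An assignment of lengths to the symbols of $\alpha$ is *admissible for $l$* if each symbol $X$ receives a length in $\Lambda(X)$ and the lengths sum to $l$. Let $c_{\alpha,l}$ be the number of these assignments.

The probability $Q(\Delta)$ of a parse tree is the product of $P(A\to\alpha,l)/c_{\alpha,l}$ over its rule applications, where $l$ is the length of the node. It is zero if some numerator is zero. For $w\in T^n$, let $Q_n(w)$ be the total probability of the trees with root $S$ and yield $w$. The probability of $w$ is $P_\ell(n)Q_n(w)$.

Equivalently, start from $S$ with length $n$. Repeatedly expand the leftmost open node by drawing a rule and then a uniformly random admissible assignment. The process may fail or run forever, and it ends with $\Delta$ with probability $Q(\Delta)$. Hence $Q_n$ has mass at most 1. If the grammar is consistent and $P_\ell(n)>0$, then $Q_n$ is its distribution conditioned on length $n$.

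The *size* and the *bifurcation number* of the grammar are
$$s=\sum_{A\to\alpha\in R}(|\alpha|+1),\qquad b=\sum_{A\to\alpha\in R}\binom{|\alpha|_I}{2},$$
where $|\alpha|_I$ counts occurrences of intermediate symbols. We assume $s\ge2$. In Chomsky normal form, $b$ is the number of binary rules.

**Definition 2.** Let $T$ consist of the twelve letters $\bullet_a$, $(_a$ and $)_a$, where $a$ is a base. The SCFG G1 has the rules
$$S\to\bullet_aS,\qquad S\to(_a\,S\,)_{a'}\,S,\qquad S\to\epsilon,$$
with probabilities $p_1\eta(a)$, $p_2\eta(a,a')$ and $p_3$. The transition probabilities $p_1,p_2,p_3$ are positive and sum to 1. The emission probabilities $\eta(a)$ and $\eta(a,a')$ are distributions, and **$\eta(a,a')$ is not the product of its marginals**. Let $\pi_n$ be the distribution of G1 conditioned on length $n$.

For example, $\pi_n$ can be the uniform distribution on all sequences with a nested structure of Watson–Crick pairs. Throughout, $c$, $C$ and implied constants are positive, depend only on the parameters of G1, and may change from line to line.

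The matrix $(\sqrt{\eta(a,a')})$ has Frobenius norm 1 and rank at least 2. Its largest singular value $\sigma$ therefore satisfies $0<\sigma<1$.

We compare the two models by their *overlap* and their relative entropy,
$$H_n=\sum_w\sqrt{\pi_n(w)Q_n(w)},\qquad D_n=\sum_w\pi_n(w)\ln\frac{\pi_n(w)}{Q_n(w)}.$$
Jensen's inequality gives $D_n\ge-2\ln H_n$. The variation distance $1-\sum_w\min(\pi_n(w),Q_n(w))$ is at least $1-H_n$.

The *shape* of a word is obtained by erasing the bases. Read its letters $($, $)$ and $\bullet$ as steps $+1$, $-1$ and $0$. It is *balanced* if the walk stays nonnegative and ends at 0. Define $p$ by $p/(1-2p)=\sqrt{p_2p_3}/p_1$, and let $X$ be the random walk taking these steps with probabilities $p$, $p$ and $1-2p$. Let $y_m$ be the probability that its first $m$ steps are balanced.

In G1, a balanced shape of length $n$ with $k$ pairs has probability $p_1^{n-2k}(p_2p_3)^kp_3$. Thus the shape under $\pi_n$ is the walk conditioned to be balanced. Given the shape, the unpaired bases and the base pairs are drawn independently from $\eta$.

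**Lemma 1.** Let $\tau_d$ be the time at which $X$ first reaches $-d$. Let $u_m$ be the number of unmatched brackets among its first $m$ steps. Then

1. $c(m+1)^{-3/2}\le y_m\le C(m+1)^{-3/2}$;
2. $\mathbb E\,\sigma^{u_m}\le C(m+1)^{-3/2}$;
3. $\Pr(m<\tau_d\le2m)\ge cd/\sqrt m$ for $1\le d\le\sqrt m$.

*Proof.* The hitting time theorem [12] states that $\Pr(\tau_d=m)=\frac dm\Pr(X_m=-d)$. By the local limit theorem [13], $\Pr(X_m=-d)$ is at most $C/\sqrt m$, and is at least $c/\sqrt m$ when $d\le\sqrt m$. This proves the third claim. It also proves the first, since $py_m=\Pr(\tau_1=m+1)$.

A shape with $u$ unmatched brackets consists of $u+1$ balanced shapes, separated first by closing and then by opening brackets. There are $u+1$ choices for the number of closing ones. Making all separators closing and appending one more closing bracket shows
$$\Pr(u_m=u)=\frac{u+1}{p}\Pr(\tau_{u+1}=m+1)\le C(u+1)^2(m+1)^{-3/2}.$$
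Multiplying by $\sigma^u$ and summing gives the second claim. □

## 3. Bounding the Overlap

Structures generated by G1 contain branchings whose smaller side has any order of magnitude. If each branching is weighted by the square root of its smaller side, all orders of magnitude contribute about equally. We will show that an LSCFG resembling G1 must reproduce these branchings in its parse trees, while each uniform split can supply only the weight of a bounded number of orders of magnitude.

Fix an LSCFG over $T$ and a length $n$. In this section a *tree* is a parse tree with root $S$, length $n$ and positive probability. For a set $\mathcal E$ of trees, let $Q(w;\mathcal E)$ be the probability of its members with yield $w$, and put
$$H(\mathcal E)=\sum_w\sqrt{\pi_n(w)Q(w;\mathcal E)}.$$
The function $H$ is monotone and subadditive, and equals $H_n$ on the set of all trees. By Cauchy–Schwarz, $H(\mathcal E)^2$ is at most $Q(\mathcal E)$, and also at most the $\pi_n$-probability of the set of yields of $\mathcal E$. Trees with unbalanced shape contribute nothing.

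### 3.1. Cutting Base Pairs

**Definition 3.** A set $\mathcal E$ of trees *decomposes* along a partition $J_1,J_2,\dots$ of the positions if $Q(w;\mathcal E)=\prod_\rho q_\rho(w|_{J_\rho})$ for nonnegative functions $q_\rho$. For a balanced shape $z$, let $\operatorname{cr}(z)$ be the number of its pairs whose ends lie in different parts.

**Lemma 2.** Suppose $\mathcal E$ decomposes. Let $Z$ be a set of balanced shapes, and let $\mathcal E_Z$ consist of the members of $\mathcal E$ with shape in $Z$. Then
$$H(\mathcal E_Z)^2\le Q(\mathcal E)\sum_{z\in Z}\pi_n(z)\,\sigma^{2\operatorname{cr}(z)}.$$

*Proof.* Fix $z$ and regard $f_\rho=\sqrt{q_\rho}$ as a function of the bases in $J_\rho$. With Euclidean norms, $\prod_\rho\|f_\rho\|^2$ is the probability $Q(z;\mathcal E)$ of the members with shape $z$. The contribution of $z$ to $H$ is
$$\sqrt{\pi_n(z)}\sum_{\text{bases}}\ \prod_{\text{unpaired}}\sqrt{\eta(a)}\prod_{\text{pairs}}\sqrt{\eta(a,a')}\prod_\rho f_\rho .$$

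Sum out each unpaired base, and each pair inside one part, absorbing its emission factor into the corresponding $f_\rho$. This takes an inner product with a unit vector and does not increase the norm. For each remaining pair, absorb its emission factor into the function containing the opening base, and sum out that base. This multiplies the norm by at most $\sigma$.

Every remaining variable now occurs in exactly two functions. The sum of such a product is at most the product of the norms. Indeed, we may repeatedly replace two functions by their product summed over their common variables, and apply Cauchy–Schwarz.

The contribution of $z$ is therefore at most $\sigma^{\operatorname{cr}(z)}\sqrt{\pi_n(z)Q(z;\mathcal E)}$. Cauchy–Schwarz over $z\in Z$ completes the proof. □

### 3.2. Counting Forks from Above

**Definition 4.** A *fork* is a pair of sibling nodes, both labelled by intermediate symbols, with positive lengths $i$ (left) and $j$ (right). Its *type* consists of the rule applied at the parent and the places of the two nodes in that rule. Its *gap* $g$ is the total length of the siblings between them. Its *block* is the interval of $i+g+j$ positions covered by the two nodes and the gap. Let $N(t,i,g,j)$ be the number of forks of type $t$ with these lengths.

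There are $b$ types.

**Lemma 3.** There is a constant $C_0$ such that, with $\theta(i,g,j)=C_0\,(i(g+1)j)^{-3/2}$,
$$H\big(N(t,i,g,j)>n\theta\big)\le n\,y_n^{-1/2}e^{-n\theta/2}.$$

*Proof.* The blocks of the counted forks are disjoint. Two such forks have different parents. If one parent lies below the other, it lies within a child of length at least $i+g+j$, and this child is too long to belong to the upper block.

For a set $F$ of $k$ positions, let $\mathcal E_F$ consist of the trees in which these blocks start exactly at $F$. Partition the positions into the three segments of each block and one part containing everything else.

The set $\mathcal E_F$ decomposes along this partition. The subtrees covering a segment can be replaced, independently of the rest, by any subtrees of positive probability with the same root symbols and the same total length. They are too short to contain a counted fork, and the factor $P/c_{\alpha,l}$ at their parent is unchanged.

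In a balanced shape, a bracket that is unmatched within its segment has its partner in another part. Thus $2\operatorname{cr}$ is at least the total number of such brackets. Disjoint segments of the unconditioned walk are independent. By Lemmas 1 and 2, a sufficiently large $C_0$ gives
$$H(\mathcal E_F)^2\le Q(\mathcal E_F)\,y_n^{-1}(\theta/e^2)^k.$$
The sets $\mathcal E_F$ are disjoint, and there are at most $(en/k)^k$ of them. For $k>n\theta$, Cauchy–Schwarz yields
$$H(N=k)\le y_n^{-1/2}\Big(\frac{n\theta}{ek}\Big)^{k/2}\le y_n^{-1/2}e^{-k/2}.$$
Sum over $n\theta<k\le n$. □

The next lemma expresses the restriction imposed by uniform splits.

**Lemma 4.** Let a type $t$ have left symbol $B$ and right symbol $B'$. Let $(i,j)$ and $(i',j')$ be distinct pairs of positive lengths in $\Lambda(B)\times\Lambda(B')$ with $i+j=i'+j'$. For all $g$ and all $\kappa>0$,
$$Q\big(N(t,i,g,j)>4\kappa,\ N(t,i',g,j')\le\kappa\big)\le2^{-\kappa}.$$

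*Proof.* Let $N$ and $N'$ be the two counts during the generating process. An expansion creates at most one fork of type $t$. Replacing $(i,j)$ by $(i',j')$ is a bijection between the admissible assignments that increase $N$ and those that increase $N'$. The two increases are therefore equally likely at every step.

Consequently $(3/2)^N(1/2)^{N'}$ is a nonnegative martingale starting at 1. On the event in question it reaches $(81/32)^\kappa\ge2^\kappa$. The maximal inequality for nonnegative martingales gives the claim. □

For the next three lemmas, let $L$ be an integer exceeding a sufficiently large constant, and assume
$$s\le L^{1/20},\qquad n\ge L^7. \tag{1}$$
Call a fork *relevant* if $i+j\ge L$ and $i+g+j\le5L$. Let $\Phi$ be the sum of $\sqrt{\min(i,j)}$ over the relevant forks of a tree.

**Lemma 5.** $H(\Phi>Cbn/\sqrt L)\le\exp(-n/L^5)$.

*Proof.* Fix $t$, $g$ and $m$ with $L\le m\le5L-g$. Consider the pairs of positive lengths in $\Lambda(B)\times\Lambda(B')$ with sum $m$. If there are any, choose one, $(i^*,j^*)$, for which $d=\min(i^*,j^*)$ is largest. Put
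$$\kappa=n\theta(i^*,g,j^*)\le Cn\,(d\,m\,(g+1))^{-3/2}.$$

Discard the exceptional trees of Lemma 3 for $(i^*,j^*)$. Discard also those of Lemma 4 for each other pair compared with $(i^*,j^*)$. In the remaining trees every one of these pairs has at most $4\kappa$ forks. There are at most $2d$ pairs, and each fork has weight at most $\sqrt d$. Their contribution to $\Phi$ is at most
$$8d^{3/2}\kappa\le Cn\,(m(g+1))^{-3/2}.$$
Summing over $g\ge0$, $m\ge L$ and the types gives $\Phi\le Cbn/\sqrt L$.

We discarded at most $b(5L)^3\le n$ sets, always with $\kappa\ge cnL^{-9/2}$. Their union has $H\le Cn^3\exp(-cnL^{-9/2})$. By (1) this is at most $\exp(-n/L^5)$. □

### 3.3. Counting Forks from Below

We first show that the parse tree must follow almost all long base pairs. Let $r=\lceil L^{2/3}\rceil$.

**Definition 5.** In a tree with balanced shape, a base pair at positions $x<x'$ is *anchored* at a node with interval $[x_0,x_1]$ if $x-r<x_0\le x$ and $x'\le x_1<x'+r$. It is *loose* if $x'-x\ge2r$ and it is anchored at no node.

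**Lemma 6.** The set of trees with more than $nL^{-3/5}$ loose pairs has $H\le\exp(-n/L^5)$.

*Proof.* Call the multiples of $r$ *grid positions*. Call a node *branching* if at least two of its children contain grid positions. There are fewer than $n/r$ branching nodes. Mark the root and every child of positive length of a branching node, including terminal children. The *part* of a marked node is its interval minus the intervals of its marked proper descendants. These parts partition the positions.

If a marked node $v$ contains at most one grid position, its part is an interval of length less than $2r$. Otherwise let $v'$ be the lowest node containing all its grid positions. This node is branching, and the part of $v$ is the interval of $v$ minus that of $v'$. It consists of two possibly empty intervals without grid positions, each shorter than $r$. So a pair with $x'-x\ge2r$ and both ends in the part of $v$ is anchored at $v$. Every loose pair is thus counted by $\operatorname{cr}$.

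The *outline* of a tree lists the symbols and intervals of its marked nodes. These intervals are distinct, and any two are nested or disjoint. An outline can be encoded by inserting at most $2sn/r$ brackets, of at most $s+1$ kinds, into a string of $n$ dots. Hence the number $W$ of outlines satisfies
$$\ln W\le C(sn/r)\ln r\le CnL^{-37/60}\ln L.$$

The trees with a given outline decompose along its parts. To see this, cut them at the marked nodes. The outline fixes the symbols and intervals of the root and the open leaves of each fragment. The factor contributed by a node, and whether it is branching, depend only on its rule and the intervals of its children. Fragments can therefore be exchanged independently, and their probabilities multiply.

Apply Lemma 2 to each outline, with $Z=\{z:\operatorname{cr}(z)>nL^{-3/5}\}$. Cauchy–Schwarz over the outlines gives the bound $\sqrt W\,\sigma^{nL^{-3/5}}$. Since $37/60>3/5$, this is at most $\exp(-n/L^5)$. □

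**Lemma 7.** $H(\Phi<cn\ln L/\sqrt L)\le2\exp(-n/L^5)$.

*Proof.* Let $h$ range over the powers of two in $[L^{3/8},L^{2/5}]$. There are $\Theta(\ln L)$ of them. For each put $M=h^2$. Since $L$ is large, $r\le M/10$ and $2(21h)^2\le L$.

*Good cells.* For each multiple $x$ of $7M$ with $0\le x\le n-4L$, call the positions $x+1,\dots,x+7M$ a *cell*. Measure time from $x$ and put $Y_t=X_{x+t}-X_x$. Let $f$ be the piecewise linear function through $(0,0)$, $(3,30)$, $(5,10)$ and $(7,30)$. The cell is *good* if

1. $|Y_t/h-f(t/M)|<1$ for $0\le t\le7M$;
2. after time $7M$, the walk first reaches $21h$ after more than $L$ and at most $2L$ further steps;
3. it then reaches 0 within another $L$ steps.

For the unconditioned walk, the first condition has probability at least $c$. This follows from Donsker's theorem [13], because Brownian motion has positive probability of staying in any given tube around $f$. By the strong Markov property and Lemma 1, the second condition has conditional probability at least $ch/\sqrt L$; here $8h<d<10h$ and $m=L$. The third has conditional probability at least $c$; here $d=21h$ and $m=d^2$.

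There are at least $n/(14M)$ cells. The expected number of good cells is therefore at least $2c_1n/(h\sqrt L)$ for a constant $c_1>0$.

Changing one step affects at most $L$ cells. McDiarmid's inequality [14] then bounds the probability of falling $\lambda$ below the mean by $\exp(-2\lambda^2/(nL^2))$. So there are at least $c_1n/(h\sqrt L)$ good cells, except with probability $\exp(-cn/L^4)$.

Conditioning on balance multiplies this probability by at most $1/y_n$. The trees whose shape has too few good cells for some $h$ thus have $H\le\exp(-n/L^5)$. Discard them, the trees of Lemma 6, and the trees with unbalanced shape.

*Three families of pairs.* For $1\le k\le Y_t$, the last step from $k-1$ to $k$ up to time $t$ is paired with the first later step from $k$ to $k-1$. Call this the pair at level $k$ over $t$. In a good cell we obtain three families of $h$ pairs each:

| Family | Levels | Over time | Opens in | Closes |
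|---|---|---|---|---|
| outer | $(4h,5h]$ | $7M$ | $(0,\,0.6M)$ | by time $4L$ |
| short | $(20h,21h]$ | $3M$ | $(1.9M,\,2.2M)$ | in $(3.8M,\,4.1M)$ |
| long | $(20h,21h]$ | $7M$ | $(5.9M,\,6.2M)$ | after time $7M+L$ |

The outer pairs enclose all the others. All these pairs open in the cell and span at least $2r$.

*From cells to forks.* Suppose each family contains an anchored pair. Let $o$, $u$ and $v$ be anchors for the outer, short and long family, respectively. Then:

- $u$ lies within $(1.8M,4.2M)$ and has length at least $M$;
- $v$ starts in $(5.8M,6.2M)$ and has length at least $L$;
- $o$ meets both of them and has length at most $4L+2r\le5L$.

Since $u$ and $v$ are disjoint, $o$ is an ancestor of both. At their lowest common ancestor, the children containing $u$ and $v$ therefore form a relevant fork with $\min(i,j)\ge h^2$. The right node of this fork starts after $u$ and no later than $v$, hence inside the cell. Different cells thus give different forks.

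A good cell for which the supposition fails contains the opening ends of $h$ loose pairs. So the number $F_h$ of relevant forks with $\min(i,j)\ge h^2$ satisfies
$$hF_h\ge c_1n/\sqrt L-nL^{-3/5}\ge cn/\sqrt L.$$
The powers of two not exceeding $\sqrt{\min(i,j)}$ sum to at most $2\sqrt{\min(i,j)}$. Hence $2\Phi\ge\sum_hhF_h\ge cn\ln L/\sqrt L$. □

**Theorem 8.** Let G1 be as in Definition 2. There is a constant $C$ such that, for every LSCFG over $T$ with size $s$ and bifurcation number $b$, and every $n\ge K=(2^bs)^C$,
$$H_n\le e^{-n/K}\qquad\text{and}\qquad D_n\ge2n/K.$$

*Proof.* Take $L=(2^bs)^{C'}$ for a sufficiently large integer constant $C'\ge20$, and put $K=L^7$. Then (1) holds. The threshold in Lemma 7 exceeds the threshold in Lemma 5, so every tree belongs to one of the two exceptional sets. Thus $H_n\le3\exp(-n/L^5)\le\exp(-n/K)$. The second claim follows from $D_n\ge-2\ln H_n$. □

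**Note 1.** The assumption on $\eta$ is necessary. If paired bases are independent, an LSCFG emitting independent letters has $Q_n=y_n\pi_n$ on balanced words. Its overlap is $\sqrt{y_n}$, which is only polynomially small.

## 4. Constructing Small Approximating Grammars

The distribution $\pi_l$ can be sampled by the recursive method [15]. For $l\ge1$, with probability $(1-2p)y_{l-1}/y_l$ emit an unpaired base and continue with length $l-1$. Otherwise emit a pair. Choose the inner and following lengths $i,j$, where $i+j=l-2$, with probability proportional to $y_iy_j$. Only this last choice is unavailable to an LSCFG, and we will approximate it by a mixture of uniform choices.

**Definition 6.** A *rectangle* is a product $U\times V$ of arbitrary sets. A function $F$ on $\mathbb N^2$ has *cost* at most $\mu$ if
$$F(i,j)=\sum_{\rho=1}^{\mu}\lambda_\rho(i+j)\,\mathbf 1_{U_\rho\times V_\rho}(i,j)$$
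with nonnegative functions $\lambda_\rho$.

**Lemma 9.** Let $F$ be positive everywhere and have cost at most $\mu$. There is a consistent LSCFG of size $O(\mu)$, with at most two intermediate symbols per rule, that follows the above procedure with $F(i,j)$ in place of $y_iy_j$.

*Proof.* Give $S\to\epsilon$ probability 1 at length 0. For $l\ge1$, give $S\to\bullet_aS$ probability $\eta(a)(1-2p)y_{l-1}/y_l$. Add the rules
$$S\to A_\rho B_\rho,\qquad A_\rho\to(_a\,S\,)_{a'},\qquad B_\rho\to S.$$
The second has probability $\eta(a,a')$ if $l-2\in U_\rho$. The third has probability 1 if $l\in V_\rho$. Both have probability 0 at other lengths. Then $\Lambda(S)=\mathbb N$, $\Lambda(A_\rho)=U_\rho+2$ and $\Lambda(B_\rho)=V_\rho$.

For $l\ge2$, divide the remaining probability of $S$ among the rules $S\to A_\rho B_\rho$ in proportion to $\lambda_\rho(l-2)\,c_{A_\rho B_\rho,l}$. The uniform choice of an assignment cancels the second factor, so $(i,j)$ is chosen in proportion to $F(i,j)$. The process always ends successfully. The grammar is therefore consistent for every $P_\ell$. □

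Expanding $y_i$ and $y_j$ to $k$ binary digits would use about $k^2$ rectangles. Fast multiplication reduces this number. The next lemma is Toom's algorithm [10] written in terms of rectangles; a similar use, in which real linear combinations are free, appears in [16]. We include the proof because we need a bound on the coefficients.

**Lemma 10.** For $t\ge1$, let $x,x'$ range over the multiples of $2^{-t}$ in $[0,1)$. Then $xx'+2^{\sqrt t}$ is a nonnegative linear combination of $O(t\log^2(2t))$ indicators of rectangles.

*Proof.* First consider integers $0\le x,x'<2^t$. We show by induction that $xx'$ is a real linear combination of at most $Ct\log^2(2t)$ indicators, with absolute coefficients summing to at most $2^{2t+\sqrt t}$. For bounded $t$, multiply out the binary expansions.

For large $t$ put
$$d=\lceil t^{1/3}\rceil,\qquad m=\lceil t/d\rceil,\qquad t'=m+\lceil d\log_2(2d)\rceil.$$
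Write $x=f(2^m)$ and $x'=g(2^m)$, where $f$ and $g$ are polynomials of degree below $d$ with integer coefficients in $[0,2^m)$. For $z=0,\dots,2d-2$, both $f(z)$ and $g(z)$ lie in $[0,2^{t'})$. Lagrange interpolation gives
$$xx'=\sum_{z=0}^{2d-2}\beta_zf(z)g(z),\qquad|\beta_z|=\prod_{z'\ne z}\frac{|2^m-z'|}{|z-z'|}\le2^{m(2d-2)}.$$

Apply the induction hypothesis to each product $f(z)g(z)$. The number of terms is within the claimed bound, because
$$2d\,t'\log^2(2t')=(8/9+o(1))\,t\log^2(2t).$$
The binary logarithm of the sum of absolute coefficients is at most
$$\log_2(2d)+m(2d-2)+2t'+\sqrt{t'}=2t+O(t^{1/3}\log t)\le2t+\sqrt t.$$
This completes the induction.

Now divide by $2^{2t}$. Remove negative coefficients using
$$1-\mathbf 1_U(x)\mathbf 1_V(x')=\mathbf 1_{U^c}(x)+\mathbf 1_U(x)\mathbf 1_{V^c}(x').$$
This at most doubles the number of terms and adds a constant of at most $2^{\sqrt t}$. One further term supplies the rest of that constant. □

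The added constant must be paid for out of $y_iy_j$, which varies over many orders of magnitude. We therefore write
$$y_i=2^{-\nu(i)}\varphi(i),\qquad\nu(i)\in\mathbb N,\quad1\le\varphi(i)<2.$$
By Lemma 1, $\nu(i)=\frac32\log_2(i+1)+O(1)$. In particular, for an integer constant $E$,
$$|\nu(i+j)-\max(\nu(i),\nu(j))|\le E. \tag{2}$$
Fix a power of two $k\ge16$. Let $\Gamma=\{(i,j):\min(\nu(i),\nu(j))<k\}$. For $w$ dividing $k$, put $\gamma_w(i)=\lfloor\nu(i)/w\rfloor$.

**Lemma 11.** Let $A(i,j)\ge0$ depend only on $(\gamma_w(i),\gamma_w(j))$. Let $F$ be a nonnegative linear combination of $\mu$ indicators of rectangles. Then $\mathbf 1_\Gamma AF$ has cost $O(\mu k/w)$.

*Proof.* Partition $\Gamma$ according to three data: whether $\gamma_w(i)\le\gamma_w(j)$, the smaller of these two values, and the larger one modulo $2E+1$. The smaller value is below $k/w$, so there are $O(k/w)$ classes. Each is a rectangle.

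By (2), the larger value is within $E$ of $\gamma_w(i+j)$. It is therefore determined by its residue and $i+j$. On each class, $A$ is thus a function of $i+j$. Intersect the classes with the rectangles of $F$. □

Let $\varphi_t$ denote $\varphi$ truncated to $t$ binary digits after the point.

**Lemma 12.** The function $\mathbf 1_\Gamma(i,j)\,2^{-\nu(i)-\nu(j)}\varphi_{8k}(i)\varphi_{8k}(j)$ has cost $O(k\log^3k)$.

*Proof.* Restrict all functions to $\Gamma$, and put $B=2^{-\nu(i)-\nu(j)}$. Let $w$ range over $16,32,\dots,k$, and put $\delta_w=\varphi_{8w}-\varphi_{4w}\in[0,2^{-4w})$. The function equals
$$B\varphi_{64}(i)\varphi_{64}(j)+\sum_w\Big(B\delta_w(i)\varphi_{8w}(j)+B\varphi_{4w}(i)\delta_w(j)\Big).$$
Define
$$A_w=2^{1-4w-w(\gamma_w(i)+\gamma_w(j))}\le2^{1-2w}B.$$
The first term at level $w$ is $A_w\,x(i)\,x'(j)$, where
$$x(i)=2^{4w-(\nu(i)\bmod w)}\delta_w(i),\qquad x'(j)=2^{-1-(\nu(j)\bmod w)}\varphi_{8w}(j).$$
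Both factors are multiples of $2^{-9w}$ in $[0,1)$. The second term has the same form, with the roles of $i$ and $j$ exchanged and $\varphi_{4w}$ in place of $\varphi_{8w}$.

Add $2^wA_w$ to each of these two terms. Since $\sqrt{9w}\le w$, Lemmas 10 and 11 show that each then has cost $O(k\log^2w)$. Summed over the levels, this is $O(k\log^3k)$.

What remains is
$$B\big(\varphi_{64}(i)\varphi_{64}(j)-1\big)+\Big(B-\sum_w2^{w+1}A_w\Big).$$
The first summand is $B$ times a nonnegative combination of a bounded number of products of binary digits. The second depends only on $(\nu(i),\nu(j))$, and is nonnegative because $\sum_w2^{2-w}<1$. Both have cost $O(k)$ by Lemma 11 with $w=1$. □

**Theorem 13.** Let G1 be as in Definition 2 and let $0<\varepsilon\le1/16$. There is a consistent LSCFG with ungrouped lengths, at most two intermediate symbols per rule, and size
$$O\Big(\log\tfrac1\varepsilon\,\big(\log\log\tfrac1\varepsilon\big)^3\Big),$$
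such that $D_n\le\varepsilon n$ for every $n$.

*Proof.* On $\Gamma$, let $F$ be the function of Lemma 12. The complement of $\Gamma$ is a single rectangle. There, let $F(i,j)$ be the mean of $y_{i'}y_{j'}$ over the points of this rectangle with $i'+j'=i+j$. Then $F$ is positive and has cost $O(k\log^3k)$. Take the grammar given by Lemma 9.

Put $Z_m=\sum_{i+j=m}y_iy_j$. Since $\sum_{i+j=m}F(i,j)\le Z_m$, the relative entropy between the exact and the approximate split of $m$ is at most
$$\sum_{i+j=m}\frac{y_iy_j}{Z_m}\ln\frac{y_iy_j}{F(i,j)}.$$
The logarithm is at most $2^{1-8k}$ on $\Gamma$ and at most $\ln(m+1)$ elsewhere. Moreover $y_{\max(i,j)}\le Cy_m\le CZ_m$. So the points outside $\Gamma$ have total weight at most
$$C\sum_{i:\,\nu(i)\ge k}y_i\le C2^{-k/3}.$$
A split at a node of length $l=m+2$ therefore contributes at most $C2^{-k/3}\ln l$.

Under $\pi_n$, a given interval of length $l$ is balanced with probability $y_ly_{n-l}/y_n$, as one sees by deleting it. The expected number of nodes of length $l\ge2$ in the parse tree of G1 is thus at most $(n-l+1)y_ly_{n-l}/y_n$. A word determines all choices in the sampling procedure, so the chain rule for relative entropy gives
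$$D_n\le C2^{-k/3}\sum_{l=2}^n(n-l+1)\frac{y_ly_{n-l}}{y_n}\ln l.$$
By Lemma 1, the terms with $l\le n/2$ sum to $O(n)$, and the others to $O(\sqrt n\ln n)$. Hence $D_n\le C2^{-k/3}n$. It suffices to take $k=O(\log\frac1\varepsilon)$. □

## 5. Application

We now apply the two theorems to the relation between the models. G1 remains as in Definition 2.

**Corollary 14.** The classes of word distributions defined by consistent SCFGs and by consistent LSCFGs are incomparable.

*Proof.* G1 is consistent when $p_2\le p_3$. A consistent LSCFG with the same distribution would have $H_n=1$ for all $n$, contrary to Theorem 8. Conversely, the example in Section 6.2 of [1] gives an LSCFG whose support $\{a^{n^2}:n\in\mathbb N\}$ is not context-free. □

**Corollary 15.** Consider LSCFGs with at most a fixed number, two or more, of intermediate symbols per rule.

1. The least size that achieves $D_n\le\varepsilon n$ for all $n$ is $\Omega(\log\frac1\varepsilon)$ and $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^3)$ as $\varepsilon\to0$.
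2. The least size that achieves variation distance at most $1/2$ from $\pi_n$ at one given length $n$ is $\Omega(\log n)$ and $O(\log n\,(\log\log n)^3)$.

Without the restriction on rules, the lower bounds hold for $b+\log s$ in place of the size.

*Proof.* In the first case Theorem 8 forces $K\ge2/\varepsilon$. In the second, $H_n\ge1/2>e^{-1}$ forces $K>n$. Now $\log K=O(b+\log s)$, and the restriction on rules gives $b=O(s)$.

The upper bounds follow from Theorem 13. For the second, take $\varepsilon=n^{-3}$ and use Pinsker's inequality, which bounds the variation distance by $\sqrt{D_n/2}$. □

**Note 2.** Theorem 8 makes no assumption about how the probabilities $P(A\to\alpha,l)$ are obtained. On data from G1, any fixed underlying grammar therefore has an excess log-loss per base that is bounded away from zero for long molecules. Neither more training data nor finer length intervals can remove it.

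## 6. Conclusions

LSCFGs with uniform splits do not contain ordinary SCFGs, even approximately. For annotated words from G1 with dependent paired bases, every fixed LSCFG has exponentially small overlap with the target. For rules with a bounded number of intermediate symbols, the size needed to reach relative entropy $\varepsilon$ per base is $(\log\frac1\varepsilon)^{1+o(1)}$.

### 6.1. Consequences for the Model

The results are asymptotic and concern distributions. They do not bound the accuracy of most probable parses, and they do not conflict with the experiments in [1]. They identify the uniform split as a real restriction. If a symbol may carry a weight for each length, and assignments are drawn in proportion to the product of these weights, then the weights $y_l$ recover G1 exactly, as in [15].

### 6.2. Open Questions

Our bounds differ by a factor $(\log\log\frac1\varepsilon)^3$. For unrestricted right-hand sides we only have $b\le s^2$, so the lower bound on the size weakens to $\Omega(\sqrt{\log(1/\varepsilon)})$. We do not know whether long rules actually help. We have also treated only G1 as the target. Extending the argument to the other RNA grammars of [1] would require replacements for the random walk estimates in Lemmas 3 and 7.
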